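# Fictitious Play by Cases with Graded Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players meet in a sequence of games and forecast each other's play from past games, weighted by their similarity to the game at hand. LiCalzi (1995) proved convergence in 2 × 2 games when all weights are equal, and left graded similarity open. We allow any continuous symmetric similarity function and any sequence of games with limiting frequencies that leave no game without precedents. The games are either 2 × 2 or share an interaction matrix up to scale and sign. We prove that opinions converge if there are countably many equilibria and *one* player is almost never indifferent and has incentives of the same sign in all games. The opponent's signs may vary freely. For strictly positive, nonconstant similarity this sign condition is sharp: if the signs assigned to both players vary, some smooth distribution of 2 × 2 games with finitely many equilibria yields nonconvergence with positive probability.

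## 1. Introduction

Precedents come in degrees. A negotiator learns much from last month's dealings over a nearly identical contract, and rather less from an old dispute in another trade. A player who learns across games may likewise be expected to give more weight to the games that resemble the current one.

LiCalzi (1995) introduced fictitious play by cases, in which games are drawn at random from a class and all past games count equally. His main theorem gives almost sure convergence in 2 × 2 games under independence, smoothness and hyperbolicity assumptions. His concluding section proposes weighting past games by a similarity function, in the manner of Gilboa and Schmeidler (1995), but does not analyze the resulting algorithm.

Two lines of later research bear on this problem. The first keeps a single opinion for each player. Following Fudenberg and Kreps (1993), Kaniovski and Young (1995) and Benaïm and Hirsch (1999) study perturbed 2 × 2 games. The latter obtain convergence with countably many equilibria, given independent sampling and regular response functions. Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005) treat larger games, including zero-sum and potential games, and Liang *et al.* (2026) treat deterministic play with nonlinear payoff evaluations. The second line lets opinions vary across games. Jehiel (2005) and Mengel (2012) use partitions of the set of games. Steiner and Stewart (2008), whose model is closest to ours, use similarity weights and characterize long-run outcomes by iterated dominance in a related game of incomplete information.

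Our question is the following: *For which similarity functions, and for which mixtures of games, does the convergence theorem survive?* The planar arguments available for equal weights do not answer it, because an opinion is now a function on the set of games.

The answer depends on each player's *orientation*, which in a 2 × 2 game says whether the player wants to match or to mismatch the opponent. Suppose that similarity is continuous and symmetric, that the games have limiting frequencies which give every game some precedents, and that equilibria are countable. Theorem 2 shows that opinions converge if one player has constant orientation and is almost never indifferent. The opponent may be a partner in some games and an adversary in others, so the environment need be neither zero-sum, nor potential, nor supermodular. The result extends to m × n games with a common interaction matrix, and it requires neither independence nor differentiability.

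We also prove a converse, for independent sampling of 2 × 2 games without ties and with finitely many equilibria (Theorem 3 and Corollary 4). If orientations are unrestricted, convergence is guaranteed exactly when similarity is an equivalence relation. If similarity is strictly positive and orientations are prescribed, it is guaranteed exactly when similarity is constant or one player's orientation is constant.

Section 2 describes the algorithm, Section 3 contains the results, and Section 4 lists some open questions. Technical proofs are in the Appendix.

## 2. Fictitious Play by Cases

### The Original Algorithm

In LiCalzi's model, Column's opinion $p$ and Row's opinion $q$ are the frequencies, adjusted by initial weights, with which the opponent has used the first action. Let $F^R(q)$ and $F^C(p)$ be the probabilities that Row and Column choose their first actions in a newly drawn game. His Theorem 2 assumes that payoffs are independent across dates and players, that $F^R$ and $F^C$ are $C^2$, and that $(F^R)'(q)(F^C)'(p)\ne1$ at every solution of $p=F^R(q)$, $q=F^C(p)$. It concludes that opinions converge almost surely to one of these solutions, which are finite in number.

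### The Graded Algorithm

Every game has a *description* $c$ in a compact metric space $C$. The description may be a label, a list of features, or the payoff bimatrix itself. A *similarity function* is a continuous map $\xi:C\times C\to[0,1]$ with $\xi(c,c)=1$.

Fix an $m\times n$ matrix $M$ and a constant $K>2\max|M_{ij}|$. A *case* is a point $\omega=(c,\alpha,\beta,a,b)$ of the compact space
$$\Omega=C\times\{-1,1\}^2\times[-K,K]^m\times[-K,K]^n .$$
Against opinions $q\in\Delta_n$ and $p\in\Delta_m$, Row's action $i$ and Column's action $j$ earn
$$\pi^R_i(\omega,q)=\alpha(Mq)_i+a_i,\qquad \pi^C_j(\omega,p)=\beta(M^\top p)_j+b_j .$$
The signs $\alpha$ and $\beta$ are the players' *orientations*.

Since only best replies matter, this form covers every game in which each payoff matrix is a nonzero multiple of $M$ plus terms that depend on a single player's action. To see this for Row, divide by the absolute value of the multiple, drop the terms that depend only on Column's action, normalize $\max_i a_i=0$, and raise to $-K$ any $a_i$ below it. The form also covers, with either orientation, a player who uses the same action whatever the opinion.

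With $M=\mathrm{diag}(1,0)$, it therefore covers *all* 2 × 2 games, provided that a player who is indifferent at every opinion follows a fixed rule. Orientation $+1$ then means a wish to match the opponent.

The algorithm runs as follows.

1. *Initialization.* Choose bounded functions $\eta^R:C\to\mathbf R^n_+\setminus\{0\}$ and $\eta^C:C\to\mathbf R^m_+\setminus\{0\}$ as initial weights.

2. *Opinions.* At date $t$, let $(c_k,i_k,j_k)_{k<t}$ be the past descriptions and actions. Row's opinion about a game with description $c$ is
$$q_t(c)=\frac{\eta^R(c)+\sum_{k<t}\xi(c_k,c)\,e_{j_k}}{\|\eta^R(c)\|_1+\sum_{k<t}\xi(c_k,c)},$$
where $e_j$ is the $j$th unit vector. Column's opinion $p_t(c)$ is defined in the same way from $\eta^C$ and the $i_k$.

3. *Play.* A case $\omega_t$ arrives. Row chooses a best reply $i_t$ to $q_t(c_t)$ and Column chooses a best reply $j_t$ to $p_t(c_t)$. Ties are broken arbitrarily.

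The original algorithm corresponds to $\xi\equiv1$.

### An Example

Consider 2 × 2 games with two descriptions whose similarity is $\theta$. Each description fixes the orientations $(\alpha,\beta)$, while the other payoff parameters are random. Assume independent sampling, no ties, and finitely many equilibria. The results below give the following table.

| First description | Second description | $\theta\in\{0,1\}$ | Any $\theta\in(0,1)$ |
|---|---|---|---|
| coordination $(1,1)$ | matching pennies $(1,-1)$ | converges | converges |
| coordination $(1,1)$ | anticoordination $(-1,-1)$ | converges | can fail |
| matching pennies $(1,-1)$ | matching pennies $(-1,1)$ | converges | can fail |

Thus partial similarity can destroy convergence even when both kinds of games are potential games, or both are zero-sum. Mixing one kind of each, as in the first row, does no harm.

## 3. Convergence

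We begin by replacing independent sampling with a condition on frequencies.

**ASSUMPTION 1 (Frequencies).** *The measures $t^{-1}\sum_{k\le t}\delta_{\omega_k}$ converge weakly to a probability $\mu$ on $\Omega$, and*
$$w(c)=\int\xi(c',c)\,\mu(d\omega')>0\quad\text{for all }c\in C .$$

By the ergodic theorem, the convergence holds almost surely for every stationary ergodic sequence of cases. The positivity holds if $\xi>0$, or if the descriptions have full support in $C$.

The *state* at date $t$ is $Z_t=(X_t,Y_t)$, where
$$X_t=\frac1t\sum_{k\le t}e_{i_k}\delta_{\omega_k},\qquad Y_t=\frac1t\sum_{k\le t}e_{j_k}\delta_{\omega_k}.$$
It lies in the space $\mathcal Z$ of pairs of nonnegative vector measures on $\Omega$, each of total mass one. This space is compact and metrizable in the weak topology. Define
$$P_X(c)=\frac1{w(c)}\int\xi(c',c)\,X(d\omega'),\qquad Q_Y(c)=\frac1{w(c)}\int\xi(c',c)\,Y(d\omega').$$
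The functions $\xi(\cdot,c)$ are equicontinuous, so $P$ and $Q$ are continuous from $\mathcal Z$ to the uniform norm. For the same reason, Assumption 1 gives
$$\|p_t-P_{X_t}\|_\infty+\|q_t-Q_{Y_t}\|_\infty\to0. \tag{1}$$

A *strategy* for Row is a Borel map $x:\Omega\to\Delta_m$, which we identify with the measure $x\mu$. Column's strategies $y$ are defined likewise. A pair $(x,y)$ is an *equilibrium state* if, for $\mu$-almost every $\omega$, $x(\omega)$ is a best reply to $Q_y(c)$ and $y(\omega)$ is a best reply to $P_x(c)$. We then call the pair of opinions $(P_x,Q_y)$ an *equilibrium*.

A *path* is a family of strategy pairs $(x(s),y(s))_{s\in\mathbf R}$ of the form
$$x(s)=\int_{-\infty}^s e^{\sigma-s}u(\sigma)\,d\sigma,\qquad y(s)=\int_{-\infty}^s e^{\sigma-s}v(\sigma)\,d\sigma, \tag{2}$$
where $u,v$ are jointly Borel and, for almost every $(s,\omega)$, $u(s,\omega)$ and $v(s,\omega)$ are best replies to $Q_{y(s)}(c)$ and $P_{x(s)}(c)$. In particular, $\dot x=u-x$ and $\dot y=v-y$.

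Paths are a version of the Bayesian best response dynamics of Ely and Sandholm (2005). The next result, proved in the Appendix, adapts the differential inclusion method of Benaïm *et al.* (2005) to our setting.

**THEOREM 1 (Path Lemma).** *Under Assumption 1, every sequence of dates tending to infinity has a subsequence $t_\ell$ such that $Z_{\lceil t_\ell e^s\rceil}$ converges to a path, uniformly for $s$ in bounded intervals.*

In particular, if opinions converge, then every cluster point of $Z_t$ is an equilibrium state. Indeed, opinions are then constant along the limiting paths, and (2) averages best replies to them.

**ASSUMPTION 2 (Symmetry).** *$\xi(c,c')=\xi(c',c)$ for all $c,c'\in C$.*

A player has *constant orientation* if his or her orientation is $\mu$-almost surely constant. Row has *no ties* if, for every strategy $y$, his best reply to $Q_y(c)$ is unique for $\mu$-almost every $\omega$. The definition for Column is analogous.

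**THEOREM 2.** *Let Assumptions 1 and 2 hold, and let the set of equilibria be at most countable. Suppose that one of the following holds:*

*(i) one of the players has constant orientation and no ties;*

*(ii) both players have constant orientation;*

*(iii) the games are 2 × 2 and $\xi\equiv1$.*

*Then, for all initial weights and all ways of breaking ties, $(p_t,q_t)$ converges uniformly on $C$ to an equilibrium.*

Part (i) is the main contribution. Part (ii) carries the classical arguments for zero-sum and potential games over to graded similarity. Part (iii) is the setting of LiCalzi (1995) and of Benaïm and Hirsch (1999), whose area argument we adapt so that the theorem contains the original one.

*Proof.* It suffices to show that every cluster point of $(P_{X_t},Q_{Y_t})$ is an equilibrium. This sequence lies in a compact set and its increments tend to zero, so its cluster set is connected. A countable connected metric space is a single point, and (1) then gives the conclusion.

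Case (iii) is Lemma 8 in the Appendix. We treat (i) and (ii) in three steps.

*Step 1: an identity.* Let $\nu(d\omega)=w(c)\mu(d\omega)$, and define continuous functions on $\mathcal Z$ by
$$U=\int\alpha\max_i\pi^R_i(\omega,Q_Y(c))\,d\nu,\qquad V=\int\beta\max_j\pi^C_j(\omega,P_X(c))\,d\nu,$$
$$A(X)=\int\alpha\, w(c)\,a\cdot X(d\omega),\qquad A'(Y)=\int\beta\, w(c)\,b\cdot Y(d\omega),$$
$$B(X,Y)=\sum_{i,j}M_{ij}\iint\xi(c,c')\,X_i(d\omega)\,Y_j(d\omega').$$
For strategies, Assumption 2 gives
$$B(x,y)=\int x\cdot MQ_y\,d\nu=\int y\cdot M^\top P_x\,d\nu. \tag{3}$$
Let $r^R(\omega)=\max_i\pi^R_i-x(\omega)\cdot\pi^R\ge0$ be Row's regret against $Q_y(c)$, and let $r^C$ be Column's regret against $P_x(c)$. Since $\alpha^2=\beta^2=1$,
$$\int\alpha r^R\,d\nu=U-B-A,\qquad\int\beta r^C\,d\nu=V-B-A'. \tag{4}$$
Put
$$L=V-U+B+2A,\qquad L'=U-V+B+2A'.$$
We claim that along every path, for almost every $s$,
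$$\dot L=2\int\alpha r^R\,d\nu,\qquad \dot L'=2\int\beta r^C\,d\nu. \tag{5}$$

All the functions involved are Lipschitz in $s$. Wherever finitely many functions and their maximum are differentiable, the maximum has the same derivative as each function that attains it. Hence (3) and Fubini's theorem give
$$\dot U=B(u,v-y),\qquad \dot V=B(u-x,v).$$
The orientations have disappeared, because each occurs twice. Moreover,
$$\dot B=B(u-x,y)+B(x,v-y),\qquad \dot A=A(u)-A(x).$$
On adding these expressions, all terms containing $v$ cancel, and
$$\dot L=2\,[B(u,y)+A(u)-B(x,y)-A(x)].$$
Since $u$ is a best reply, $B(u,y)+A(u)=U$. The first identity in (5) now follows from (4). The second follows by exchanging the players.

In case (i), assume that the player in question is Row, with orientation $\bar\alpha$, and let $\Lambda=\bar\alpha L$. In case (ii), let $\Lambda=\bar\alpha L+\bar\beta L'$, where $\bar\beta$ is Column's orientation. By (5), $\Lambda$ is nondecreasing along paths.

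Call the values of $\Lambda$ at equilibrium states *critical*. At such a state, (4) gives $L=L'=U+V-B$. This number depends only on the opinions. That is clear for $U$ and $V$. For $B$, if $(x,y)$ and $(x',y')$ induce the same opinions, then (3) gives $B(x,y)=B(x,y')=B(x',y')$. There are therefore at most countably many critical values.

*Step 2: paths on which $\Lambda$ is constant.* We show that if $\Lambda$ is constant for $s\ge s_0$, its value is critical, and that if it is constant on $\mathbf R$, then $(x(0),y(0))$ is an equilibrium state.

Note that $\int r^Rd\nu$ and $\int r^Cd\nu$ are continuous on the compact set of strategy pairs. In case (ii), both vanish for $s\ge s_0$ by (5), and the two claims follow.

In case (i), Row's regret vanishes for $s\ge s_0$. Thus $x(s)$ and $u(s)$ are both best replies to $Q_{y(s)}$ for almost every such $s$. Row has no ties, so they coincide and $\dot x=0$. Column's opinion is therefore constant for $s\ge s_0$. By (2), $y(s)$ is a mixture of $y(s_0)$, with weight $e^{s_0-s}$, and of best replies to this opinion. Her regret is consequently at most a fixed multiple of $e^{s_0-s}$.

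Any cluster point of the path as $s\to\infty$ is then an equilibrium state, which proves the first claim. Taking $s=0$ and letting $s_0\to-\infty$ proves the second.

*Step 3: $\Lambda(Z_t)$ converges.* Suppose that it does not. Choose $\lambda'<\lambda$ strictly between its lower and upper limits, with $\lambda$ not critical. There are dates $t_\ell<t'_\ell$ tending to infinity such that
$$\Lambda(Z_{t_\ell})\ge\lambda,\qquad \Lambda(Z_t)<\lambda\ \text{ for }t_\ell<t\le t'_\ell,\qquad \Lambda(Z_{t'_\ell})<\lambda'.$$
Apply the Path Lemma to $t_\ell$. The increments of $\Lambda(Z_t)$ tend to zero, so the limiting path has $\Lambda=\lambda$ at $s=0$.

If $\log(t'_\ell/t_\ell)$ had a finite cluster point along the chosen subsequence, $\Lambda$ would be at most $\lambda'$ there, contradicting monotonicity. Hence $t'_\ell/t_\ell\to\infty$, and $\Lambda\le\lambda$ for all $s\ge0$. So $\Lambda$ is constant for $s\ge0$, and $\lambda$ is critical by Step 2. This is a contradiction.

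It follows that $\Lambda$ is constant on $\mathbf R$ along every path supplied by the Path Lemma. By Step 2, every cluster point of $Z_t$ is an equilibrium state. ∎

When $\alpha=1$, the function $L$ is an objective, $V+A$, minus Row's total regret. Energies of this shape are familiar from accelerated mirror descent (Krichene *et al.*, 2015). In case (ii), $\Lambda$ is a multiple of the duality gap (see Harris, 1998) or of the potential (Monderer and Shapley, 1996). The point of (5) is that the sign of $\dot L$ does not involve Column's orientation.

We turn to the converse. Call a distribution $\mu$ of 2 × 2 cases *regular* if $w>0$, neither player has ties, and there are finitely many equilibria. A *prescription* is a pair of functions $\alpha(\cdot),\beta(\cdot):C\to\{-1,1\}$. A distribution *obeys* it if the orientations are almost surely $\alpha(c)$ and $\beta(c)$.

**THEOREM 3.** *Let Assumption 2 hold and fix a prescription. Suppose that there are descriptions $c_1,\dots,c_4$ with $\alpha(c_1)\ne\alpha(c_2)$ and $\beta(c_3)\ne\beta(c_4)$, such that*
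$$S=\begin{pmatrix}\xi(c_1,c_3)&\xi(c_1,c_4)\\ \xi(c_2,c_3)&\xi(c_2,c_4)\end{pmatrix}$$
*is nonsingular and has at most one zero entry. Then some regular distribution obeys the prescription and has the following property: under independent sampling from it, and for any initial weights, opinions fail to converge with positive probability. It can be chosen with finitely many descriptions and $C^\infty$ response functions.*

*Proof.* Relabel so that $\alpha(c_1)=\beta(c_3)=1$. For $g_1,h_1>0>g_2,h_2$, consider
$$J=\mathrm{diag}(g)\,S\,\mathrm{diag}(h)\,S^\top .$$
Its determinant is positive. For $g=(\gamma,-1)$ and $h=(\delta,-1)$, its trace is
$$\gamma\delta S_{11}^2+S_{22}^2-\gamma S_{12}^2-\delta S_{21}^2 .$$
Some diagonal entry of $S$ is nonzero, so the trace is positive when $\gamma=\delta$ is very large or very small. Some off-diagonal entry is nonzero, so it is negative when $\gamma=1/\delta$ is very large or very small. We can therefore make the trace zero, and then rescale $g$ so that $\det J=4$.

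By compactness, there is a finite set $C_0\supset\{c_1,\dots,c_4\}$ such that $w_0(c)=\sum_{c'\in C_0}\xi(c',c)>0$ on $C$. Define diagonal matrices indexed by $C_0$ through
$$D^R_{c_i}=g_i\,w_0(c_i),\qquad D^C_{c_{2+i}}=h_i\,w_0(c_{2+i}),\qquad i=1,2,$$
with all other entries zero. The matrix $T$ in Lemma 9 of the Appendix then has only four nonzero rows. The corresponding principal submatrix is
$$\begin{pmatrix}0&\mathrm{diag}(g)S\\ \mathrm{diag}(h)S^\top&0\end{pmatrix},$$
with characteristic polynomial $\det(\lambda^2I-J)=\lambda^4+4$. The nonzero eigenvalues of $T$ are thus $\pm1\pm\mathrm i$, and they are simple. Lemma 9 gives the result. ∎

Say that $\xi$ *guarantees convergence* on a set of distributions if opinions converge almost surely under independent sampling from each of them, for all initial weights.

**COROLLARY 4.** *Consider 2 × 2 games and let Assumption 2 hold.*

*(a) $\xi$ guarantees convergence on all regular distributions if and only if it is the indicator of an equivalence relation.*

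*(b) Let $\xi>0$ and fix a prescription. Then $\xi$ guarantees convergence on the regular distributions that obey it if and only if $\xi\equiv1$, or $\alpha(\cdot)$ is constant, or $\beta(\cdot)$ is constant.*

*Proof.* (a) Suppose that $\xi$ is such an indicator. Its classes are open, hence finite in number, and each has positive probability. Each class runs its own algorithm with constant similarity. The set of equilibria is the product of the sets for the classes, which are nonempty by Kakutani's theorem and therefore finite. Theorem 2(iii) applies to each class.

Conversely, if $0<\xi(c,c')<1$, apply Theorem 3 with $(c_1,\dots,c_4)=(c,c',c,c')$. If $\xi$ takes only the values 0 and 1 but is not transitive, choose $c,c',c''$ with $\xi(c,c')=\xi(c',c'')=1$ and $\xi(c,c'')=0$, and use $(c,c',c',c'')$. In both cases we are free to choose the prescription.

(b) Sufficiency follows from Theorem 2. For necessity, suppose that neither orientation is constant. By Theorem 3, every matrix $S$ with $\alpha(c_1)\ne\alpha(c_2)$ and $\beta(c_3)\ne\beta(c_4)$ must be singular. For such $c_1,c_2$, the ratio $\xi(c_1,\cdot)/\xi(c_2,\cdot)$ then agrees at any two points where $\beta$ differs, so it is constant. Hence all the functions $\xi(c,\cdot)$ are proportional. Each has maximum 1, so they are equal, and $\xi(c,c')=\xi(c',c')=1$. ∎

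### Special Cases

*Equal weights.* Take $\xi\equiv1$, and record a weakly dominant action as a fixed choice, as LiCalzi does. Under his assumptions, the equilibria are the finitely many solutions of $p=F^R(q)$, $q=F^C(p)$. His Theorem 2 is therefore contained in Theorem 2(iii). Taking $\mu$ to be a point mass gives Miyasawa's (1961) theorem for games with finitely many equilibria.

*Similarity of payoffs.* Let a 2 × 2 game be its own description, let games have a density with compact support in $\mathbf R^8$, and let $\xi(G,H)=\exp(-\|G-H\|^2)$. For any strategy $y$, Row's gain from his first action at opinion $Q_y(G)$ is real analytic in $G\in\mathbf R^8$. It is positive where that action is strictly dominant, so its zero set is null. The same holds for Column. Thus the absence of ties is automatic in this model.

*Opposed orientations.* Some restriction on equilibria is needed in Theorem 2, since even standard fictitious play in a zero-sum game can fail to converge to a point (Moon, 2026). In the following case the restriction holds automatically. The result extends LiCalzi's Corollary 3 to graded similarity and to larger games.

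**COROLLARY 5.** *Under Assumptions 1 and 2, suppose that the players have constant and opposite orientations and no ties. Then the equilibrium is unique, and opinions converge to it uniformly.*

*Proof.* Let $(x,y)$ and $(x',y')$ be equilibrium states. By (3), $\bar\alpha B(x-x',y-y')$ is the sum of Row's $\nu$-integrated regrets from using $x'$ against $Q_y$ and $x$ against $Q_{y'}$. Likewise, $\bar\beta B(x-x',y-y')$ is a sum of Column's regrets. These two numbers are nonnegative and opposite, so both vanish. The absence of ties gives $x=x'$ and $y=y'$. Theorem 2 now applies. ∎

*Smooth responses.* In smooth 2 × 2 models, finiteness of the set of equilibria is generic. Let $F^R(c,q)$ and $F^C(c,p)$ be the conditional probabilities, given $c$, that the first action is optimal. For a pair $\theta=(\theta^R,\theta^C)$ of continuous functions on $C$, let $\mu_\theta$ be obtained by adding $\alpha\theta^R(c)$ to $a_1$ and $\beta\theta^C(c)$ to $b_1$, enlarging $K$ if necessary. This does not change orientations.

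**PROPOSITION 6.** *Let $w>0$ and $\delta>0$. Suppose that, on $C\times(-\delta,1+\delta)$, ties have conditional probability zero, and $F^R$, $F^C$ and their derivatives in the second argument are continuous. Then $\mu_\theta$ has finitely many equilibria for a residual set of $\theta$ in the ball $\|\theta\|_\infty<\delta$.*

*Proof.* On pairs of continuous functions with values in $(-\delta,1+\delta)$, define
$$\mathcal K(p,q)(c)=\frac1{w(c)}\int\xi(c',c)\,\big(F^R(c',q(c')),\,F^C(c',p(c'))\big)\,\mu(d\omega').$$
This is a $C^1$ map with relatively compact range and compact derivatives. A pair $(p,q)$ is an equilibrium for $\mu_\theta$ exactly when $z=(p+\theta^C,q+\theta^R)$ solves $z-\mathcal Kz=(\theta^C,\theta^R)$.

By Smale (1965), a $C^1$ Fredholm map of index zero from a connected open subset of a separable Banach space has a residual set of regular values. At a regular value of $I-\mathcal K$ the solutions are isolated. They also form a compact set, so they are finite in number. ∎

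*Asymmetric similarity.* Assumption 2 cannot be dropped, even from Corollary 5. Let $C=C_0=\mathbf Z/3\mathbf Z$, and let $\xi(c',c)$ be 1 for $c'\in\{c,c+1\}$ and 0 otherwise. In Lemma 9, take $D^R=-D^C=(4/\sqrt3)I$. The eigenvalues of $T$ are $\pm1\pm\mathrm i/\sqrt3$ and $\pm4\mathrm i/\sqrt3$. Convergence can therefore fail although Row always wants to match and Column always wants to mismatch.

## 4. Concluding Remarks

With equal weights, 2 × 2 games can be learned whatever the mixture of incentives. Corollary 4 shows that this property is lost as soon as a symmetric similarity function is not an equivalence relation. Theorem 2 shows that, barring ties and uncountably many equilibria, it is restored by constant orientation on one side only.

Three questions remain. First, when $\xi$ has zeros and orientations are prescribed, our necessary and sufficient conditions do not always meet. Second, we have assumed that the players share one similarity function. Third, we have not determined which equilibria are reached with positive probability, and in particular we make no claim about LiCalzi's conjecture on unstable limits.

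## Appendix

### Proof of the Path Lemma

On $[0,\infty)\times\Omega\times\{1,\dots,m\}\times\{1,\dots,n\}$, consider the measures
$$\Pi_\ell=\frac1{t_\ell}\sum_{k\ge1}\delta_{(k/t_\ell,\ \omega_k,\ i_k,\ j_k)} .$$
They are uniformly bounded on compact sets, so a subsequence converges vaguely to some $\Pi$. By Assumption 1, for continuous $\phi$ and $0\le\tau<\tau'$,
$$\frac1{t_\ell}\sum_{\tau t_\ell<k\le\tau't_\ell}\phi(\omega_k)\to(\tau'-\tau)\int\phi\,d\mu .$$
The marginal of $\Pi$ on the first two coordinates is therefore $d\tau\otimes\mu$. Let $u(s,\omega)$ and $v(s,\omega)$ be the conditional laws of $i$ and $j$ under $\Pi$, given $\tau=e^s$ and $\omega$. Define $x$ and $y$ by (2).

No value of $\tau$ carries positive mass, so the restrictions of $\Pi_\ell$ to $\{\tau\le e^s\}$ converge weakly. This gives $Z_{\lceil t_\ell e^s\rceil}\to(x(s),y(s))$. The convergence is locally uniform in $s$, because the total variation distance between $Z_t$ and $Z_{t'}$ is $O((t'-t)/t')$ for $t<t'$. By (1), the opinions converge as well, uniformly in $c$.

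Let $O_i$ be the open set of pairs $(\tau,\omega)$ with $\tau>0$ at which $i$ is not a best reply to $Q_{y(\log\tau)}(c)$. On a compact subset of $O_i$, the loss from using $i$ is bounded away from zero. For large $\ell$, the measure $\Pi_\ell$ thus gives no mass to action $i$ over that subset. Exhausting $O_i$ by relatively compact open sets shows that $\Pi$ gives no mass to action $i$ over $O_i$. Hence $u$ is almost everywhere a best reply, and the same argument applies to $v$. ∎

### Equal Weights

In this subsection the games are 2 × 2 and $\xi\equiv1$. We identify opinions with probabilities of the first action.

For real $q$, let $f(q)$ be the probability that Row's first action is his unique best reply, and let $\bar f(q)$ be the probability that it is a best reply. The correspondence $F(q)=[f(q),\bar f(q)]$ has closed graph. Outside a countable set, it is single valued and $f$ is continuous. Define $g$ and $G$ for Column in the same way.

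The equilibria form the compact set $E=\{(p,q):p\in F(q),\ q\in G(p)\}$. Along a path, almost everywhere,
$$\dot p\in F(q)-p,\qquad \dot q\in G(p)-q .$$
An *arc* is the curve traced by the opinions along a path during a compact interval of time. A *loop* is a closed curve in $[0,1]^2$ made of finitely many arcs, followed forward in time, and straight segments.

**LEMMA 7.** *For every $z\in[0,1]^2\setminus E$ there is $\varepsilon>0$ with the following property. No loop whose segments have total length less than $\varepsilon$ contains an arc of duration at least 1 that starts within $\varepsilon$ of $z$.*

*Proof.* Let $\vartheta=(f(q)-p)\,dq-(g(p)-q)\,dp$. For a closed Lipschitz curve $\gamma$ with winding number $\operatorname{ind}_\gamma$, we first show that
$$2\iint|\operatorname{ind}_\gamma|\,dp\,dq\le\int|\vartheta(\dot\gamma)|\,ds. \tag{6}$$

If $f$ and $g$ are smooth, then $d\vartheta=-2\,dp\wedge dq$. For a polygon, (6) follows by splitting it into simple closed polygons and applying Green's theorem to each. For Lipschitz $\gamma$, it follows by taking inscribed polygons, whose derivatives converge boundedly almost everywhere, and using Fatou's lemma.

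For our $f$ and $g$, mollify and use dominated convergence. This is legitimate because $\dot q=0$ at almost every time at which $q$ lies in a given countable set, and similarly for $p$.

The same fact shows that, along an arc, $(f(q)-p)\dot q=\dot p\dot q=(g(p)-q)\dot p$ almost everywhere. Thus $\vartheta$ vanishes on arcs. On segments, $|\vartheta(\dot\gamma)|\le2|\dot\gamma|$. A loop of the kind described in the lemma would therefore satisfy $\iint|\operatorname{ind}_\gamma|<\varepsilon$.

Write $z=(p_0,q_0)$ and assume that $p_0\notin F(q_0)$, the other case being symmetric. There are $\kappa,\rho\in(0,1)$ such that, on a neighborhood of $z+[-2\rho,2\rho]^2$, all elements of $F(q)-p$ have the same sign and modulus at least $\kappa$. Take $\varepsilon\le\rho/2$. Since $|\dot p|,|\dot q|\le1$, the given arc stays in $z+[-\rho,\rho]^2$ for time $\rho/2$. During this time it sweeps an interval of values of $p$ of length at least $\kappa\rho/2$.

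Remove from this interval the projections of the segments and of the endpoints of the arcs. For each remaining $\bar p$, the loop meets $\{\bar p\}\times[q_0-2\rho,q_0+2\rho]$ finitely often. It always crosses in the same direction, and it crosses at least once in the middle half. The winding number is therefore monotone along this vertical segment, and nonzero throughout its top quarter or throughout its bottom quarter. Hence
$$\iint|\operatorname{ind}_\gamma|\ge\rho(\kappa\rho/2-\varepsilon),$$
which is a contradiction for small $\varepsilon$. ∎

**LEMMA 8.** *Under Assumption 1, if $E$ is at most countable, every cluster point of $z_t=(P_{X_t},Q_{Y_t})$ belongs to $E$.*

*Proof.* Suppose that $z\notin E$ is a cluster point, and take $\varepsilon$ from Lemma 7. Since $E$ is countable and compact, it is covered by finitely many open discs whose diameters sum to less than $\varepsilon$. Let $O$ be their union.

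There is a constant $\Theta$ such that, for all large $t$, the sequence visits $O$ between dates $t$ and $\Theta t$. Otherwise, the Path Lemma would give a path whose opinions avoid $O$ for all $s\ge0$. These opinions have a cluster point $z'\notin E$ as $s\to\infty$. A long arc that starts and ends close to $z'$, closed by a short segment, would contradict Lemma 7 at $z'$.

Draw an arrow from one disc to another if some arc, possibly of duration zero, leads from the closure of the first to the closure of the second. Apply the Path Lemma to dates at which $z_t\to z$. By the preceding paragraph, there are discs $O^-$ and $O^+$, both visited infinitely often, such that the limiting path meets the closure of $O^-$ at a time $s\le0$ and the closure of $O^+$ at a time $s\ge1$.

Let $\mathcal R$ consist of $O^+$ and the discs reachable from it by arrows. We claim that $O^-\in\mathcal R$. Otherwise, the sequence would infinitely often pass from a disc in $\mathcal R$ to a disc outside $\mathcal R$ with no visit to $O$ in between. The ratio of the two dates is bounded. The Path Lemma would then produce an arrow leaving $\mathcal R$, which is impossible.

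A shortest chain of arrows from $O^+$ to $O^-$ uses each disc at most once. Join its arcs, and the arc from $O^-$ through $z$ to $O^+$, by segments inside the closed discs. The resulting loop contradicts Lemma 7. ∎

### Nonconvergence

The last lemma does not use symmetry. Let $C_0\subset C$ have $k$ elements, with $w_0(c)=\sum_{c'\in C_0}\xi(c',c)>0$ on $C$. Let $\Xi$ be the stochastic matrix with entries $\Xi_{cc'}=\xi(c',c)/w_0(c)$ for $c,c'\in C_0$. Given diagonal matrices $D^R$ and $D^C$, put
$$\hat\Xi=\begin{pmatrix}0&\Xi\\ \Xi&0\end{pmatrix},\qquad D=\begin{pmatrix}D^R&0\\0&D^C\end{pmatrix},\qquad T=D\hat\Xi .$$

**LEMMA 9.** *Suppose that the largest real part of an eigenvalue of $T$ is 1, and that the eigenvalues attaining it are simple and nonreal. Fix a prescription with $\alpha(c)D^R_c\ge0$ and $\beta(c)D^C_c\ge0$ on $C_0$. Then there is a regular distribution obeying it, with descriptions uniform on $C_0$ and $C^\infty$ response functions, such that under independent sampling, for any initial weights, opinions fail to converge with positive probability.*

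*Proof.* We construct a vector field with a trapping region free of zeros, realize it by games, and show that the algorithm can stay near that region forever.

*Step 1: the trapping region.* Write $z=z_0+z_1\in\mathbf R^{2k}$, where $z_0$ lies in the invariant subspace of $T$ for the eigenvalues of real part 1 and $z_1$ lies in the complementary invariant subspace. Choose an inner product that makes these subspaces orthogonal and satisfies, for some $\kappa>0$,
$$\langle Tz_0,z_0\rangle=|z_0|^2,\qquad\langle Tz_1,z_1\rangle\le(1-\kappa)|z_1|^2 .$$
Let $\chi$ be smooth and nondecreasing, with $\chi(\tau)=\tau$ on $[-1,1]$ and $|\chi(\tau)|\le\min(|\tau|,2)$. For $0<\varepsilon<1$, let $\phi(\tau)=(1-\varepsilon)\tau+2\varepsilon\chi(\tau)$. Applying $\phi$ coordinatewise, define
$$h(z)=D\phi(\hat\Xi z)-z .$$
There are positive constants $K_1$ and $\rho$, independent of $\varepsilon$, such that
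$$|h(z)-((1-\varepsilon)T-I)z|\le K_1\varepsilon,\qquad |h(z)-(T-I)z|\le K_1\varepsilon|z|$$
for all $z$, and $h(z)=((1+\varepsilon)T-I)z$ for $|z|\le\rho$. Fix $R>\max(\rho,K_1)$ and set
$$\mathcal T=\{z:\ |z|\le R,\ \ |z_0|^2-|z_1|^2\ge\rho^2/2\}.$$
This set is compact and has nonempty interior. For small $\varepsilon$, the field $h$ points strictly inward on each of its two bounding surfaces:

- If $|z|=R$, then $\langle h,z\rangle\le-\varepsilon R^2+K_1\varepsilon R<0$.
- If $|z_0|^2-|z_1|^2=\rho^2/2$ and $|z|\le\rho$, then $\langle h,z_0-z_1\rangle\ge\varepsilon|z_0|^2+(\kappa-\varepsilon)|z_1|^2>0$.
- If $|z_0|^2-|z_1|^2=\rho^2/2$ and $|z|\ge\rho$, then $|z_1|^2\ge|z|^2/4$, so $\langle h,z_0-z_1\rangle\ge(\kappa/4-K_1\varepsilon)|z|^2>0$.

Since $T-I$ is invertible, $h$ has no zero in $\mathcal T$ for small $\varepsilon$. Fix such an $\varepsilon$.

*Step 2: the games.* Let $R'$ bound the coordinates of $\hat\Xi z$ on a neighborhood of $\mathcal T$. Take $\lambda>0$ small, so that in particular $\lambda\mathcal T\subset(-\frac12,\frac12)^{2k}$. For $|q-\frac12|\le\lambda R'$, set
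$$F^R_c(q)=\tfrac12+\lambda D^R_c\,\phi\big((q-\tfrac12)/\lambda\big).$$
Extend this to a smooth function $[0,1]\to(0,1)$ that is weakly monotone in the direction $\alpha(c)$. Define $F^C_c$ in the same way from $D^C_c$ and $\beta(c)$.

Every such function is the response function of a distribution of cases with the prescribed orientation and no ties. Indeed, let the player's indifference point have density $|F'|$ on $[0,1]$, and assign the remaining probability to games in which the first or the second action is strictly dominant. Draw $c$ uniformly from $C_0$, and draw the two players' payoffs independently given $c$.

For $z=(x,y)\in(-\frac12,\frac12)^{2k}$, let $H(z)$ have coordinates
$$F^R_c\big(\tfrac12+(\Xi y)_c\big)-\tfrac12-x_c,\qquad F^C_c\big(\tfrac12+(\Xi x)_c\big)-\tfrac12-y_c .$$
Equilibrium states correspond to zeros of $H$, and $H(z)=\lambda h(z/\lambda)$ near $\lambda\mathcal T$. Adding small constants to the response functions adds a small constant vector to $H$. This preserves the inward inequalities and the absence of zeros in $\lambda\mathcal T$. By Sard's theorem, the constants can be chosen so that all zeros are nondegenerate. The zeros form a compact set, so they are then finite in number, and the distribution is regular.

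*Step 3: the algorithm.* For $c\in C_0$, let
$$N_t(c)=\frac kt\sum_{l\le t}\mathbf 1\{c_l=c\},\qquad x_t(c)=\frac kt\sum_{l\le t}\mathbf 1\{c_l=c\}\big(\mathbf 1\{i_l=1\}-\tfrac12\big).$$
Define $y_t$ likewise, and put $z_t=(x_t,y_t)$. When $N_t$ is close to $\mathbf 1$, Row's next opinion of the first action is $\frac12+\Xi y_t+O(|N_t-\mathbf 1|+1/t)$, and similarly for Column. Hence, near $\lambda\mathcal T$,
$$z_{t+1}-z_t=\frac{H(z_t)+\zeta_{t+1}+O(|N_t-\mathbf 1|+1/t)}{t+1},$$
where the $\zeta_t$ are uniformly bounded martingale differences.

Every finite history of descriptions in $C_0$ and actions has positive probability. For each large multiple $t_0$ of $k$, choose one with $N_{t_0}=\mathbf 1$ and $z_{t_0}\in\lambda\mathcal T$. Let $\Sigma_t=\sum_{t_0<l\le t}\zeta_l/l$, and fix $\delta>0$. By Doob's maximal inequality and Hoeffding's inequality, the conditional probability of the event
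$$|\Sigma_t|\le\delta\ \text{ and }\ |N_t-\mathbf 1|\le\delta\quad\text{for all }t\ge t_0$$
tends to one as $t_0\to\infty$.

On this event, as long as $\tilde z_t=z_t-\Sigma_t$ is in $\lambda\mathcal T$, it moves by
$$\frac{H(\tilde z_t)+O(\delta+1/t)}{t+1}.$$
By compactness, the inward inequalities hold with a uniform margin near each bounding surface. For small $\delta$ and large $t_0$, a step taken near one of these surfaces therefore moves away from it, and a step taken elsewhere is too short to reach it. Thus $\tilde z_t$ never leaves $\lambda\mathcal T$.

With positive probability, then, $z_t$ stays within $\delta$ of $\lambda\mathcal T$ for all $t\ge t_0$. For small $\delta$, none of its cluster points is a zero of $H$. By the remark following Theorem 1, opinions do not converge on this event. ∎

## References

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

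Benaïm, M., Hofbauer, J., and Sorin, S. (2005). "Stochastic Approximations and Differential Inclusions," *SIAM J. Control Optim.* **44**, 328–348.

Ely, J. C., and Sandholm, W. H. (2005). "Evolution in Bayesian Games I: Theory," *Games Econ. Behav.* **53**, 83–109.

Fudenberg, D., and Kreps, D. M. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

Gilboa, I., and Schmeidler, D. (1995). "Case-Based Decision Theory," *Quart. J. Econ.* **110**, 605–639.

Harris, C. (1998). "On the Rate of Convergence of Continuous-Time Fictitious Play," *Games Econ. Behav.* **22**, 238–259.

Hofbauer, J., and Hopkins, E. (2005). "Learning in Perturbed Asymmetric Games," *Games Econ. Behav.* **52**, 133–152.

Hofbauer, J., and Sandholm, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

Jehiel, P. (2005). "Analogy-Based Expectation Equilibrium," *J. Econ. Theory* **123**, 81–104.

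Kaniovski, Y. M., and Young, H. P. (1995). "Learning Dynamics in Games with Stochastic Perturbations," *Games Econ. Behav.* **11**, 330–363.

Krichene, W., Bayen, A., and Bartlett, P. L. (2015). "Accelerated Mirror Descent in Continuous and Discrete Time," in *Advances in Neural Information Processing Systems* **28**.

Liang, H., Mohammadi, S., and Zhang, K. (2026). "Fictitious Play When Agents Are Not Expected-Utility Maximizers: A Geometric Analysis in 2-Action Games," arXiv:2611.17286.

LiCalzi, M. (1995). "Fictitious Play by Cases," *Games Econ. Behav.* **11**, 64–89.

Mengel, F. (2012). "Learning Across Games," *Games Econ. Behav.* **74**, 601–619.

Miyasawa, K. (1961). "On the Convergence of the Learning Process in a 2 × 2 Non-zero-Sum Two-Person Game," Research Memorandum 33, Princeton University.

Monderer, D., and Shapley, L. S. (1996). "Fictitious Play Property for Games with Identical Interests," *J. Econ. Theory* **68**, 258–265.

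Moon, J. (2026). "Zero-Sum Fictitious Play Cannot Converge to a Point," arXiv:2604.07544.

Smale, S. (1965). "An Infinite Dimensional Version of Sard's Theorem," *Amer. J. Math.* **87**, 861–866.

Steiner, J., and Stewart, C. (2008). "Contagion through Learning," *Theoretical Econ.* **3**, 431–458.
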